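# Hardness of Learning Mode Selective Linear Languages with Small Hypotheses

Claude

*Autonomous unpublished manuscript*

Tajima, Kotani and Terada gave learning algorithms for mode selective linear grammars (MSLGs). We show that these algorithms, unlike their models for finite automata, cannot be improved to find nearly minimum grammars in polynomial time, unless NP = RP. Let the target grammar have $n$ rules over a binary alphabet, and fix $0<\gamma<1$. (1) Unless NP = RP, no polynomial time learner finds an MSLG with at most $n\cdot2^{(\log n)^{1-\gamma}}$ nonterminals and error at most $1/2-1/n$ under every distribution. This holds even if it has membership queries, random examples, a set of representative samples, $n$, and the probability of the rarest rule. Minimizing a given MSLG is NP-hard to approximate within the same factor. (2) Without any assumption, exact learning from membership and equivalence queries needs $2^{n^{\Omega(1)}}$ queries for infinitely many $n$, if all hypotheses are MSLGs with at most $n^{8/7-\gamma}$ nonterminals.

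## 1. Introduction

This paper proves lower bounds for learning the *mode selective linear grammars* (MSLGs) of Tajima, Kotani and Terada [17]. They gave an exact learning algorithm which uses membership queries and a set of representative samples. From it they derived polynomial time algorithms in two PAC like settings with membership queries. In the first setting the learner receives representative samples. In the second it receives the number $n$ of rules of the target grammar and the probability $d$ of its rarest rule.

These algorithms extend Angluin's [2], which returns the minimum deterministic finite automaton (DFA). The size of their hypotheses, however, is bounded only by the number of factorizations of the sample words. We ask whether it can be brought close to $n$. Fix $0<\gamma<1$ and put
$$s(n)=n\cdot 2^{(\log n)^{1-\gamma}}.$$
We prove the following for a binary alphabet.

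(1) Unless NP = RP, no polynomial time learner finds an MSLG with at most $s(n)$ nonterminals and error at most $1/2-1/n$ under every distribution, even with the information of all three settings together (Theorem 12). Minimization has the same gap, for MSLGs and also for deterministic two-tape automata (Theorem 9). Under the sliding scale conjecture, $s(n)$ can be replaced by $n^{1+c}$ for some $c>0$ (Corollary 13).

(2) For infinitely many $n$, a learner with membership and equivalence queries needs $2^{n^{\Omega(1)}}$ queries if all its hypotheses are MSLGs with at most $n^{8/7-\gamma}$ nonterminals (Theorem 10). This is unconditional. For DFAs, polynomially many queries suffice with hypotheses no larger than the target [3].

Small DFAs and linear grammars consistent with a sample are hard to find [6, 15]. Those results do not allow membership queries, which make DFAs easy. With such queries, NP-hardness is known for proper learning of DNF [11], and of decision trees within any constant factor of the minimum size [13]. Sieling [16] proved inapproximability for decision diagrams, where the reading order is also the source of hardness. For the present machines, Nagy [14] gave a Myhill–Nerode type characterization, and Yokomori [18] studied learning two-tape automata with nondeterministic hypotheses. We know of no earlier inapproximability result for minimizing MSLGs or deterministic two-tape automata.

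We start from a form of the minimum monotone satisfying assignment problem [1, 10], and Lemma 8 is the standard derivation of its hardness. The adversary in Theorem 10 follows [4, 12]. Amplification by exclusive or is a familiar device, used for example in [13]. The new parts are the languages of Section 3 and the amplification lemma for two heads in Section 5.

## 2. Preliminaries

The terminal alphabet is $\{0,1\}$, logarithms are binary, and $w^R$ is the reversal of $w$. An *MSLG* has rules of the forms $A\to aBb$, $A\to aB$, $A\to Bb$ and $A\to a$. For each triple $(A,a,b)$, it has at most one rule of the first three forms altogether. This restates the definition in [17].

Let every nonterminal of $G$ be reachable and live. A finite set $Q\subseteq L(G)$ is a set of *representative samples* (RS) of $G$ if every rule is used in deriving some word of $Q$. The target grammar is $G_t$, its rule set is $P_t$, and $L_t=L(G_t)$. Given a distribution on words, $d$ is the minimum, over the rules of $G_t$, of the probability that a random word has a derivation using that rule. The *error* of a hypothesis $H$ is the probability of $L(H)\Delta L_t$. A membership query asks whether $w\in L_t$. An equivalence query proposes $H$ and receives a word of $L(H)\Delta L_t$ if there is one.

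An *automaton* means a complete deterministic linear automaton [14]. Each state is a left state or a right state and has one successor for each bit. A left state removes the first remaining bit of the input, and a right state removes the last. The input is accepted if the state is accepting when nothing remains.

**Lemma 1** An MSLG with $N$ nonterminals has an equivalent automaton with at most $5N$ states. An automaton with $N$ states which rejects the empty word has an equivalent MSLG with at most $4N$ rules.

*Proof:* For each nonterminal $A$, take a rejecting state $(A,0)$ and an accepting state $(A,1)$ with the same transitions. The initial state is the rejecting copy of the start symbol.

Suppose $A$ has no rule of the form $A\to Bb$. Then its two states are left states. Let $\chi=1$ if $A\to a$ is a rule, and $\chi=0$ otherwise. On $a$ they move to $(B,\chi)$ if $A\to aB$ is a rule. If there is no such rule, they move to a right state $[A,a]$, which accepts iff $\chi=1$. On $b$, this state moves to $(B,0)$ if $A\to aBb$ is a rule, and to a rejecting sink if there is no such rule. If $A$ has a rule $A\to Bb$, it has none of the form $A\to aB'$, and we proceed symmetrically.

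Conversely, take the reachable states as nonterminals. A transition from $A$ to $B$ on $a$ gives $A\to aB$ or $A\to Ba$, according to the side of $A$. If $B$ is accepting, it also gives $A\to a$. □

We use the following PCP theorem.

**Theorem 2** ([8]; see [9, Theorem 1.5]) For every constant $0<\gamma'<1$, SAT has a polynomial time verifier with the following properties on formulas of size $m$. It tosses $O(\log m)$ coins and non-adaptively reads $q=O(1)$ symbols of a proof over an alphabet of size $m^{O(1)}$. For a satisfiable formula, some proof is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $\eta=2^{-(\log m)^{1-\gamma'}}$.

The *sliding scale conjecture* [5] implies the same statement with $\eta=1/m$.

## 3. Covering Languages

We construct languages for which a small grammar corresponds to a small solution of a covering problem.

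### 3.1 Definitions and Properties

**Definition 3** A *covering instance* consists of the following.

- A finite set $V$ of *labels*.
- A set $\Theta\subseteq V^r$ of *terms*, where $r\ge1$. It contains the constant term $\hat z=(z,\dots,z)$ for every $z\in V$.
- A finite nonempty set $\Lambda\subseteq\Theta^+$ of *lists*, with a complete DFA accepting it.
- An even integer $M$ which is at least $2|\Theta|$ times the number of states of this DFA.

A set $C\subseteq V$ is a *cover* if every list contains a term in $C^r$. The minimum size of a cover is $\tau$. We put $T=|V|M$ and $W=TM$. □

Thus $1\le\tau\le|V|\le|\Theta|\le M\le T$, and every list is shorter than $M$. We write $\theta[i]$ for the $i$-th entry of a term $\theta$.

Let $\Gamma$ be the disjoint union of $V$, $\Theta$, a set of $T$ *keys*, the *selectors* $1,\dots,r,*$, a *filler* $\#$, and an end mark $\dashv$. Add unused letters until $|\Gamma|$ is a power of two, say $2^{b-2}$. Code the letters by the $b$-bit blocks which begin and end with 1.

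A binary word $x$ is decoded from left to right. Zeros between blocks are skipped, and a 1 starts a block of $b$ bits. A complete block yields its letter if it ends with 1, and yields nothing otherwise. The resulting string is $\bar x$. We call $x$ a *tape* if the first $\dashv$ is produced by its last bit.

No tape is a proper prefix of another. For any binary word $x$ and any $\xi\in\Gamma^*$, the word $x\,0^b\,\mathrm{code}(\xi)$ decodes to $\bar x\xi$. We call this operation *appending* $\xi$ to $x$.

**Definition 4** For tapes $x,y$, let $f(x,y)=1$ if
$$\bar y=\theta_1\#^T\cdots\theta_k\#^T\ \beta\,\#^e\,\beta'\,v\dashv$$
for some $k,e\ge0$, terms $\theta_j$, keys $\beta,\beta'$ and label $v$, and one of the following holds for some label $z$ and key $\alpha$.

(a) $\bar x=z\,\alpha\,i\,\#^M\alpha\dashv$ with $1\le i\le r$, $e=T$, and $v=\theta_k[i]$, where $\theta_0=\hat z$.

(b) $\bar x=z\,\alpha\,{*}\dashv$, $\beta'=\beta$, and $\theta_1\theta_3\theta_5\cdots\in\Lambda$.

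Otherwise let $f(x,y)=0$. Define
$$L_0=\{xy^R\mid x,y\text{ are tapes},\ f(x,y)=1\}.$$
For $h\ge1$, let $L_h$ consist of the words
$$u_1x_1\cdots u_kx_k\,(u'_1y_1\cdots u'_ky_k)^R\tag{1}$$
such that $u_j,u'_j\in\{0,1\}^h$, all $x_j,y_j$ are tapes, and $\sum_j\bigl(u_j\cdot u'_j+f(x_j,y_j)\bigr)$ is odd. The dot denotes the inner product. The four pieces with index $j$ form *round* $j$. □

These factorizations are unique because tapes form a prefix code. The language $L_0$ is regular, since $f^{-1}(1)$ is a finite union of products of regular sets.

The idea is that an automaton must choose when to read the left tape. It is too expensive to count $T$ fillers while remembering a key. So the right head must pause at some term of each list while the left head reads from $\alpha$ to $\alpha$. This costs about $W$ states for each label of that term, and these states can be shared between lists.

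**Lemma 5** For every cover $C$, there are MSLGs for $L_0$ and $L_h$ with $O(r^2b|C|W)$ and $O(r^2b|C|W+h)$ rules, respectively. They can be constructed in time polynomial in these bounds.

*Proof:* We describe a machine which removes exactly one tape from each end and outputs $f$. At first it reads whole letters, and we count its prescribed transitions. Every other letter leads to a routine which reads the rest of both tapes and outputs 0.

The *tracker* runs the DFA for $\Lambda$ on $\theta_1,\theta_3,\dots$ and keeps the parity of the number of terms read. There are at most $M$ pairs $(p,\theta)$ of a tracker state and a term.

*Stage 1.* Read $z$ on the left. Then read groups $\theta_j\#^T$ on the right, storing the tracker state $p$, the last term $\theta$ (initially $\hat z$), and a filler count. Immediately after reading $\theta_j$, *switch* to Stage 3 if $j$ is odd, $\theta_j\in C^r$, and $\theta_1\theta_3\cdots\theta_j$ is a prefix of a list. If a key is read in place of a term, go to Stage 2. This takes $O(MT)=O(W)$ transitions.

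*Stage 2.* No switch occurred and $C$ is a cover, so (b) is impossible. Keep $\theta$, and read $\#^T\beta'v\dashv$ on the right, where $v$ must be an entry of $\theta$. Keeping $\theta$ and $v$, read $\alpha$ and a selector $i$ with $\theta[i]=v$. Then keep only $\alpha$ and read $\#^M\alpha\dashv$. This takes $O(r^2|\Theta|T+TM)=O(r^2W)$ transitions.

*Stage 3.* Keeping $(p,\theta)$, read $\alpha$ and the selector. This takes $O(rW)$ transitions. There are two cases.

- The selector is $*$. Keep only $p$ and read $\dashv$. Continue on the right with the tracker and a filler count. At $\beta$, check that the tracker accepts, and keep only $\beta$. Skip fillers without counting them, and read $\beta$, a label and $\dashv$. This takes $O(W)$ transitions.
- The selector is $i$. Keep only $i$, $\alpha$ and the label $\theta[i]\in C$, and read $\#^M\alpha\dashv$. This takes $O(r|C|W)$ transitions. Then forget $\alpha$ and verify (a) on the right, storing $i$, the $i$-th entry of the last term, and a filler count. This takes $O(r|V|T)=O(rW)$ transitions.

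To read bits, replace each state by the prefix tree of the codes of its prescribed letters and of $\dashv$. Give it $O(b)$ further states to finish any other block. Skipped zeros and blocks ending in 0 return to the root. The result has $O(r^2b|C|W)$ reachable states.

For $L_0$, accept iff the output is 1 and no input remains. For $L_h$, keep a parity bit and repeat the following. Read $u_j$ and $u'_j$ in alternation and add their inner product, using $O(h)$ states. Then run the machine and add its output. Accept iff the input ends between rounds with odd parity. Lemma 1 gives the grammars. □

We write $\mathcal A_C$ and $G_C$ for this automaton and grammar for $L_h$.

An automaton is *correct on* a set $X$ of pairs of tapes if, for every $(x,y)\in X$, it accepts $xy^R$ exactly when $f(x,y)=1$.

**Lemma 6** There is a set $X$ of pairs of tapes of length $O(bW)$ such that every automaton correct on $X$ has at least $\tau W/2$ states. It can be computed in time polynomial in $r$, $W$ and $|\Lambda|$.

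*Proof:* Take a list $t_1\cdots t_l$, a label $z$, keys $\alpha,\beta$, and $1\le i\le r$. Their *test pair* consists of the codes of
$$z\,\alpha\,i\,\#^M\alpha\dashv\qquad\text{and}\qquad t_1\#^T\hat z\,\#^T\cdots t_l\#^T\hat z\,\#^T\ \beta\,\#^T\beta\,z\dashv.$$
Let $j_0=2l(T+1)+1$ be the position of the first $\beta$ in the second string.

A *cut* of a test pair is a pair $(x,y)$ of prefixes of its two tapes. For a cut, put $a=|\bar x|$, $j=|\bar y|$ and $e=(j-1)\bmod(T+1)$. For $1\le j\le j_0+T$, the number $e$ counts the fillers at the end of $\bar y$. Let $\theta$ be the last term in $\bar y$, or $\hat z$ if there is none. We give *marks* to two kinds of cuts.

- An *early* cut has $a\le1$ and $j_0\le j\le j_0+T$. Its mark is $(\beta,e)$.
- A *late* cut has $2\le a\le M+3$ and $j\le j_0+T$. Its mark is $(\alpha,a,e,\theta[i])$, with the last entry omitted if $a=2$.

*Separating the marks.* Let $\kappa,\kappa'$ be cuts of the same kind with different marks, possibly from different test pairs. Unprimed parameters refer to $\kappa$. We find strings $\xi,\zeta$ such that appending $\xi$ to the first component and $\zeta$ to the second gives $f=1$ for $\kappa$ and $f=0$ for $\kappa'$.

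If the cuts are early and $e\ne e'$, let $\xi,\zeta$ complete the two test strings of $\kappa$. Then (a) holds for $\kappa$. For $\kappa'$, the filler count excludes (a), and the ending of $\xi$ excludes (b). If they are early and their keys differ, complete $\bar x$ to $z\alpha{*}\dashv$ and take $\zeta=\beta z\dashv$. Then (a) fails for both cuts, and (b) holds only for $\kappa$.

If the cuts are late, let $\xi$ complete the first test string of $\kappa$, and put
$$\zeta=\begin{cases}\#^{T-e}\beta\,\#^T\beta\,\theta[i]\dashv&\text{if }j<j_0,\\ \#^{T-e}\beta\,\theta[i]\dashv&\text{if }j\ge j_0.\end{cases}$$
Then (a) holds for $\kappa$. Since $\xi$ ends in $\alpha\dashv$, only (a) can hold for $\kappa'$. Suppose it does. The length of the left string gives $a'=a$, and its two keys give $\alpha'=\alpha$. The fillers at the start of $\zeta$ give $e'=e$; this includes the case $j'=0$, where $e'=T$. As $\zeta$ contains no term, $\theta'[i']=\theta[i]$ when $a\ge3$. So the marks are equal, a contradiction.

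Let $X$ contain both extended pairs for all such $\kappa,\kappa'$. The length and time bounds follow from the construction.

*Counting states.* Let an automaton be correct on $X$. A state *carries* a mark if the run on some test pair is in that state after removing exactly a cut with that mark. The two words built from $\kappa$ and $\kappa'$ have the same unread middle part and require different answers. Hence each state carries at most one mark of each kind.

Suppose there are fewer than $\tau W/2$ states. Since there are $T$ keys, we can fix $\alpha$ such that fewer than $\tau M/2\le T/2$ states carry late marks with key $\alpha$. Likewise, fix $\beta$ such that fewer than $T/2$ states carry early marks with key $\beta$.

Let $C$ be the set of labels $v$ for which at least $M/2$ states carry marks $(\alpha,\cdot,\cdot,v)$. Then $|C|<\tau$. So there are a label $z\notin C$ and a list with no term in $C^r$. Consider the runs on the $r$ test pairs with this list and these $z,\alpha,\beta$.

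Follow them until $a=2$ or $j=j_0+T/2$. They coincide so far, since no bit of the selector has been read. If the second event came first, the run would pass $T/2+1$ different early marks with key $\beta$, which is impossible. So all $r$ runs reach $a=2$ with the same value $j=j_1<j_0+T/2$.

Continue each run until $a=M+4$ or $j=j_1+T/2$. If the second event came first, the run would pass late marks with key $\alpha$ and $T/2+1$ different values of $e$. This is also impossible. So each run passes through $a=3,\dots,M+3$ while $j_1\le j<j_1+T/2$.

In this range of $j$, the last term takes at most two consecutive values in the sequence $\hat z,t_1,\hat z,\dots,t_l,\hat z$. Hence there is a term $t$ of the list, independent of $i$, such that the last term is always $\hat z$ or $t$. The $i$-th run therefore visits $M+1$ different states carrying marks $(\alpha,\cdot,\cdot,z)$ or $(\alpha,\cdot,\cdot,t[i])$. Fewer than $M/2$ of them have the label $z$, so $t[i]\in C$. This holds for every $i$, and thus $t\in C^r$. This contradicts the choice of the list. □

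### 3.2 Representative Samples

A set of RS of the small grammar $G_C$ might be expected to reveal $C$. In fact one set serves all covers. Call an instance *explicit* if no list contains a constant term and its DFA is the prefix tree of $\Lambda$ with a rejecting sink.

**Lemma 7** For an explicit instance, one can compute in time polynomial in $r$, $W$ and $h$ a set $Q\subseteq L_h$ which is a set of RS of $G_C$ for every cover $C$.

*Proof:* Build all the automata $\mathcal A_C$ on one state set of polynomial size, allowing unreachable states. Their transitions are common, except for those which finish reading a term in Stage 1. Such a transition enters the Stage 1 state or the Stage 3 state for a pair $(p,\theta)$ and a parity bit. Call these states and the initial state *junctions*.

For each junction we fix a pair of words, to be removed from the two ends, which leads to it in every $\mathcal A_C$ where it is reachable. For the initial state both words are empty. For another junction, choose $u_1,u'_1$ to give its parity bit. Follow them by the code of any label on the left. On the right, follow them by the code of a string $\theta_1\#^T\cdots\#^T\theta_j$ which ends in $\theta$ and takes the tracker to $p$.

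If $p$ lies in the prefix tree, it determines the terms with odd index, and only these affect switching. So any such string works, and if none exists the junction is never reachable. If $p$ lies at the sink, use one or two constant terms followed by $\theta$. No switch occurs on that string.

For each junction $J$ and each state $A$ reachable from $J$ by common transitions, fix one shortest such path. Extend the pair for $J$ along this path and then along either transition of $A$. This gives polynomially many pairs $(x,y)$.

For each pair, put $xy^R$ in $Q$ if it belongs to $L_h$. Also put in a word $xwy^R\in L_h$ with $w$ nonempty. To obtain one, complete $x$ and $y$ to the same number of rounds, and add a round which makes the sum odd.

Every reachable state of $\mathcal A_C$ is reached from a reachable junction by common transitions. So words of the second kind use every rule of $G_C$ with a nonterminal on its right side, and they show that every nonterminal is live. Words of the first kind use every rule $A\to a$. □

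## 4. Lower Bounds for Exact Learning

### 4.1 Finding a Small Grammar

Let $\varphi$ be a formula of sufficiently large size $m$, and apply Theorem 2 with $\gamma'=\gamma/2$. We may assume that the verifier reads exactly $q\ge2$ distinct positions. We may also assume that every coin sequence has an accepted answer, since otherwise $\varphi$ is recognized as unsatisfiable in polynomial time.

**Lemma 8** One can compute in polynomial time an explicit instance with $r=q$ and $W=m^{O(1)}$, and an integer $K=m^{O(1)}$, as follows. If $\varphi$ is satisfiable, then $\tau\le K$. Otherwise $\tau\ge gK$, where $g=(2\eta)^{-1/q}/2$.

*Proof:* Let $E$ be the set of coin sequences. Let $\deg(\pi)$ be the number of them which read position $\pi$, and put $K=\sum_\pi\deg(\pi)=q|E|$. The labels are the triples $(\pi,j,a)$, where $1\le j\le\deg(\pi)$ and $a$ is a proof symbol.

Make one list for each coin sequence, reading $\pi_1,\dots,\pi_q$, and each choice of indices $j_1,\dots,j_q$. It consists of the terms
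$$((\pi_1,j_1,a_1),\dots,(\pi_q,j_q,a_q))$$
for all accepted answers $(a_1,\dots,a_q)$, in any order. Let $\Theta$ consist of these terms and the constant terms, and take the least admissible $M$. All sizes are polynomial because $q$ is constant.

A proof which is always accepted gives a cover of size $K$: take the labels which agree with it.

Conversely, let $C$ be a cover. For each position $\pi$ that is read, let $C_\pi$ be a smallest one of the sets $\{a\mid(\pi,j,a)\in C\}$. Every coin sequence has an accepted answer in $C_{\pi_1}\times\cdots\times C_{\pi_q}$. Also $\sum_\pi\deg(\pi)|C_\pi|\le|C|$.

So at least half of the coin sequences satisfy $\sum_i|C_{\pi_i}|\le2q|C|/K$. For them, $\prod_i|C_{\pi_i}|\le(2|C|/K)^q$. Choose each proof symbol independently and uniformly from $C_\pi$. The verifier accepts with probability at least $\frac12(K/(2|C|))^q$. If $\varphi$ is unsatisfiable, this is at most $\eta$, and hence $|C|\ge gK$. □

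For this instance $b=O(\log m)$. Put $n=KW\lceil\log m\rceil^2$. Then $s(n)/n=2^{O((\log m)^{1-\gamma})}$, whereas $g=2^{\Omega((\log m)^{1-\gamma/2})}$. For large $m$ we obtain
$$gKW\ge s(n)(\log m)^3.\tag{2}$$

**Theorem 9** Given an MSLG $G$ over $\{0,1\}$ and an integer $n$, it is NP-hard to distinguish the following cases, even when $L(G)$ is regular.

- Some MSLG for $L(G)$ has at most $n$ rules.
- Every MSLG for $L(G)$ has more than $s(n)$ nonterminals.

The same gap is NP-hard for the number of states of deterministic linear automata, and of deterministic two-tape automata with binary end-marked tapes.

*Proof:* Let $G$ be the grammar for $L_0$ which Lemma 5 gives for the cover $V$. If $\varphi$ is satisfiable, Lemma 5 gives an equivalent grammar with $O(KW\log m)\le n$ rules, and an automaton of the same order of size. Otherwise, by Lemma 6 and (2), every automaton correct on $X$ has at least $s(n)(\log m)^3/2$ states. Lemma 1 transfers this bound to MSLGs.

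For two-tape automata, use the relation $f^{-1}(1)$. The machine of Lemma 5 accepts it, with $O(1)$ more states to check the end markers. Conversely, a two-tape automaton with $N$ states for this relation yields an automaton with $O(b^2N)$ states which is correct on $X$. That automaton follows the decoding on each side and supplies the end marker when a tape is complete. So $N>s(n)$ in the unsatisfiable case. □

### 4.2 The Number of Queries

The next bound holds for learners with unlimited computing power.

**Theorem 10** There is $c>0$, depending on $\gamma$, such that the following holds for infinitely many $n$. Consider a possibly randomized learner with membership and equivalence queries. Suppose all its hypotheses, including its output, are MSLGs with at most $n^{8/7-\gamma}$ nonterminals. Then there are a target MSLG with at most $n$ rules and a teacher such that, with probability at least $1/2$, the learner does not identify the target within $2^{n^c}$ queries, and none of these queries returns a counterexample longer than $n$.

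*Proof:* Let $\nu$ be large and even. Take $V=\{1,\dots,\nu\}$ and $r=1$, and let $\Lambda$ consist of all strictly increasing sequences of length $\nu/2$. Then $\tau>\nu/2$. For nonempty $C\subseteq V$, let $\Lambda_C$ consist of the lists which meet $C$. Clearly $C$ is a cover of $\Lambda_C$.

Each of these sets of lists has a DFA with $O(\nu^2)$ states. It stores the last label, the length, and whether $C$ has been met. Use the same $M=\Theta(\nu^3)$ and the same code for all of them, so that $W=\Theta(\nu^7)$. Let $L$ and $L^C$ be the languages $L_0$ defined by $\Lambda$ and $\Lambda_C$.

Put $k=\lceil\nu^\gamma\rceil$. By Lemma 5, there is $n=\Theta(k\nu^7\log\nu)$ such that $L^C$ has an MSLG with at most $n$ rules whenever $|C|\le k$. On the other hand,
$$n^{8/7-\gamma}=o(\nu^8)\qquad\text{and}\qquad\tau W=\Omega(\nu^8).$$
By Lemmas 1 and 6, every permitted hypothesis $H$ differs from $L$ on a word $w_H$ of length $O(bW)\le n$.

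Let $C$ consist of $k$ labels drawn independently and uniformly. A fixed word can lie in $L\Delta L^C$ only if it satisfies (b) with a list that misses $C$. This has probability at most $2^{-k}$.

Run the learner for at most $2^{k-1}-1$ queries. Answer membership queries according to $L$, and answer each hypothesis $H$ with $w_H$. This run does not depend on $C$. It involves at most $2^{k-1}$ words, counting $w_H$ for the output if there is one. With probability at least $1/2$, the languages $L^C$ and $L$ agree on all of them. Fix $C$ for which this event has probability at least $1/2$ over the learner's coins.

The teacher for $L^C$ returns $w_H$ whenever it is a valid counterexample. On the event above, the actual run is the one just described, and every hypothesis in it is wrong. Finally, $2^{k-1}-1\ge2^{n^{\gamma/10}}$ for large $\nu$. □

## 5. Lower Bounds for a PAC Hypothesis

A PAC hypothesis need not be correct on all of $X$. We deal with this by using $L_h$ as the target.

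### 5.1 From a Small Advantage to Correctness

In $L_h$, the inner products force the two heads to stay in the same round. The parity then makes errors in single rounds accumulate.

**Lemma 11** Let $X$ be a nonempty set of at most $R$ pairs of tapes, each pair of total length at most $R$, where $R$ is a sufficiently large integer. Put $h=\lceil26\log R\rceil$ and $k=R^4$. Let $D$ be the distribution of the word (1) when all $u_j,u'_j\in\{0,1\}^h$ and $(x_j,y_j)\in X$ are uniform and independent. If an automaton with $N\le R$ states has error at most $1/2-1/R$ for $L_h$ under $D$, then some automaton with $O((h+b)^2N)$ states is correct on $X$.

*Proof:* Let $Z=1$ if the given automaton answers correctly, and $Z=-1$ otherwise. Then $\mathbb E[Z]\ge2/R$. All words under consideration are shorter than $R^6$.

*Checkpoint* $j$ is the first moment at which the left head has finished $u_j$ or the right head has finished $u'_j$. It is *good* if both heads have finished their parts of all earlier rounds, and *bad* otherwise.

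*Bad checkpoints contribute little.* Consider the event that $j$ is the first bad checkpoint, and fix everything except $u_j,u'_j$. Split the event according to the head which finished, the state at the checkpoint, and the position of the other head. There are at most $2NR^6$ parts.

In a part where the left head finished, $u'_j$ is still unread at the checkpoint. Membership in this part therefore depends only on $u_j$. Within it, the final answer depends only on $u'_j$, because $u_j$ has been removed. So its contribution to the conditional expectation of $Z$ has the form
$$\mathbb E\bigl[\phi(u_j)\,\psi(u'_j)\,(-1)^{u_j\cdot u'_j}\bigr],\qquad|\phi|,|\psi|\le1.$$
This is at most $2^{-h/2}\le R^{-13}$ in absolute value, since the matrix $((-1)^{u\cdot u'})$ has spectral norm $2^{h/2}$ (Lindsey's lemma; see [7]). The other parts are symmetric.

All runs with a bad checkpoint thus contribute at most $2kNR^6R^{-13}\le1/R$. The remaining runs contribute at least $1/R$. Fix all $u_j,u'_j$ so that this is still true.

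*Some round computes $f$ exactly.* At a good checkpoint $j$, let $\sigma_j$ consist of the state and the numbers of bits read from $u_j$ and $u'_j$. It has at most $(2h+1)N$ values. Whether checkpoint $j+1$ is good, and if so the value $\sigma_{j+1}$, depend only on $\sigma_j$ and $(x_j,y_j)$. Define
$$\mu_j(\sigma)=\mathbb E\Bigl[\mathbf 1\{\text{checkpoints }1,\dots,j\text{ are good},\ \sigma_j=\sigma\}\,(-1)^{\sum_{i<j}f(x_i,y_i)}\Bigr]$$
and $\|\mu_j\|=\sum_\sigma|\mu_j(\sigma)|$. The quantity inside the expectation depends only on the pairs with index below $j$. Hence $\mu_{j+1}(\sigma')$ is the sum of the numbers
$$\mu_j(\sigma)(-1)^{f(x,y)}/|X|\tag{3}$$
over all $\sigma$ and $(x,y)\in X$ which lead to a good checkpoint with value $\sigma'$.

The absolute values of all the numbers (3) add up to $\|\mu_j\|$. So $1\ge\|\mu_1\|\ge\cdots\ge\|\mu_k\|$. The final answer depends only on $\sigma_k$ and $(x_k,y_k)$, which gives $\|\mu_k\|\ge1/R$.

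Choose $j<k$ with $\|\mu_j\|-\|\mu_{j+1}\|\le1/(k-1)$, and choose $\sigma$ maximizing $|\mu_j(\sigma)|$. For this $\sigma$, each number (3) has absolute value at least
$$\frac1{(2h+1)R^3}>\frac1{k-1}.$$
If one of them led to a bad checkpoint, or belonged to a sum which is zero or has the opposite sign, the norm would fall by at least that amount. So every $(x,y)\in X$ leads from $\sigma$ to a good checkpoint, whose value $\sigma'$ satisfies
$$\operatorname{sgn}\mu_{j+1}(\sigma')=(-1)^{f(x,y)}\operatorname{sgn}\mu_j(\sigma).\tag{4}$$

On input $xy^R$, the new automaton simulates the given one from $\sigma$ to checkpoint $j+1$. It supplies the bits of $u_j,u'_j,u_{j+1},u'_{j+1}$ from its finite control, and reads $x$ and $y$ from the input. For each head it stores a position in the fixed strings or a state of the decoder which detects the end of the tape. This takes $O(h+b)$ values per head. Steps on supplied bits are merged into the preceding transition, or into the choice of the initial state.

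At the checkpoint it enters an accepting or rejecting sink according to (4). For $(x,y)\in X$, both tapes have then been read and the answer is $f(x,y)$. □

### 5.2 Learning with Representative Samples and the Parameter $d$

**Theorem 12** Suppose a randomized learner has the following property for every MSLG $G_t$ over $\{0,1\}$, every set $Q$ of RS of $G_t$, and every distribution with $d>0$.

- It receives $Q$, $|P_t|$, $d$ and an arbitrary MSLG $G$ for $L_t$. It may use membership queries and random examples.
- Its time is polynomial in $|P_t|$, $1/d$, the total sizes of $Q$ and $G$, and the maximum length of an example.
- With probability at least $2/3$, it outputs an MSLG with at most $s(|P_t|)$ nonterminals and error at most $1/2-1/|P_t|$, provided $|P_t|\ge2$.

Then NP = RP.

*Proof:* Given $\varphi$, take the instance and the integer $n$ of Section 4.1, and the set $X$ of Lemma 6. Choose $R=m^{O(1)}$ with $R\ge5n^2$ satisfying the conditions of Lemma 11. Take $h=O(\log m)$ and $D$ from that lemma. The target language is $L_h$. Compute the grammar $G=G_V$ and the set $Q$ of Lemma 7.

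Let $Y$ be the multiset consisting of $Q$ and $n^7+2n|Q|$ independent samples from $D$. We use the uniform distribution on $Y$ for examples. Labels and membership queries are computed with $G$.

Run the learner for every candidate value $|P_t|\in\{2,\dots,n\}$ and every $d\in\{1/|Y|,2/|Y|,\dots,1\}$. Stop each run at its polynomial time bound. Accept $\varphi$ iff some run outputs an MSLG with at most $s(n)$ nonterminals and error at most $1/2-1/n$ on $Y$. All this takes polynomial time.

Suppose $\varphi$ is satisfiable. For a minimum cover $C$, the grammar $G_t=G_C$ has at most $n$ rules by Lemmas 5 and 8. By Lemma 7, $Q$ is a set of RS of this grammar. As $Y$ contains $Q$, its parameter $d$ is a positive multiple of $1/|Y|$. So one run has the correct parameters, and we accept with probability at least $2/3$.

Suppose $\varphi$ is unsatisfiable. Let an MSLG with at most $s(n)\le n^2$ nonterminals have error at most $1/2-1/(4n)$ under $D$. Lemmas 1 and 11 then give an automaton with $O(s(n)\log^2m)$ states which is correct on $X$. This contradicts Lemma 6 and (2). So all these grammars have error above $1/2-1/(4n)$ under $D$.

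There are $2^{O(n^4)}$ such grammars up to renaming. By Hoeffding's inequality, with probability at least $1-2^{O(n^4)}\exp(-n^5/8)$, all of them have error above $1/2-1/(2n)$ on the random part of $Y$. That part has weight at least $1-1/(2n)$. Their errors on $Y$ then exceed $1/2-1/n$, and we reject.

Thus SAT is in BPP. By self-reduction, a satisfying assignment can be found and checked, so NP = RP. □

The learner in Theorem 12 has all the information of the three settings in [17]. The theorem therefore applies to polynomial time learners in each of them.

**Corollary 13** If the sliding scale conjecture holds, there is $c>0$ such that Theorems 9 and 12 hold with $s(n)=n^{1+c}$.

*Proof:* With $\eta=1/m$, Lemma 8 gives $g=m^{\Omega(1)}$, while $n=m^{O(1)}$. So (2) holds for a sufficiently small $c\le1$. Apart from (2), the proofs use only that $s$ is increasing and $n\le s(n)\le n^2$. □

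## 6. Conclusions

An MSLG may choose which end of a word to process next, and this choice can encode a covering problem. Two limits on learning follow.

- Unless NP = RP, no polynomial time learner in the settings of [17] always returns an accurate MSLG within a factor $2^{(\log n)^{1-\gamma}}$ of the target size. This remains true for error $1/2-1/n$.
- With membership and equivalence queries, restricting all hypotheses to MSLGs with $n^{8/7-\gamma}$ nonterminals forces $2^{n^{\Omega(1)}}$ queries for infinitely many $n$.

We do not claim that the exponent $8/7$ is optimal. Also, the set of RS in Lemma 7 has polynomial size but need not be minimal. Whether a teacher who supplies a smallest set of RS makes nearly minimum grammars easy to find remains open.

## References

1) Alekhnovich, M., Buss, S., Moran, S. and Pitassi, T.: Minimum propositional proof length is NP-hard to linearly approximate, *J. Symb. Logic*, Vol.66 (2001).
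2) Angluin, D.: A note on the number of queries needed to identify regular languages, *Inf. & Cont.*, Vol.51 (1981).
3) Angluin, D.: Learning regular sets from queries and counterexamples, *Inf. & Comp.*, Vol.75 (1987).
4) Angluin, D.: Negative results for equivalence queries, *Machine Learning*, Vol.5 (1990).
5) Bellare, M., Goldwasser, S., Lund, C. and Russell, A.: Efficient probabilistically checkable proofs and applications to approximation, *Proc. STOC* (1993).
6) Chalermsook, P., Laekhanukit, B. and Nanongkai, D.: Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs, *Proc. FOCS* (2014).
7) Chor, B. and Goldreich, O.: Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.*, Vol.17 (1988).
8) Dinur, I., Fischer, E., Kindler, G., Raz, R. and Safra, S.: PCP characterizations of NP: Toward a polynomially-small error-probability, *Comput. Complexity*, Vol.20 (2011).
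9) Dinur, I., Harsha, P. and Kindler, G.: Polynomially low error PCPs with polyloglog n queries via modular composition, *Proc. STOC* (2015). arXiv:1505.06362.
10) Dinur, I. and Safra, S.: On the hardness of approximating label-cover, *Inf. Process. Lett.*, Vol.89 (2004).
11) Feldman, V.: Hardness of approximate two-level logic minimization and PAC learning with membership queries, *J. Comput. Syst. Sci.*, Vol.75 (2009).
12) Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. and Wilkins, D.: How many queries are needed to learn?, *J. ACM*, Vol.43 (1996).
13) Koch, C., Strassle, C. and Tan, L.-Y.: Superconstant inapproximability of decision tree learning, arXiv:2407.01402 (2024).
14) Nagy, B.: A Myhill-Nerode type characterization of 2detLIN languages, arXiv:2507.15316 (2025).
15) Pitt, L. and Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial, *J. ACM*, Vol.40 (1993).
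16) Sieling, D.: The complexity of minimizing and learning OBDDs and FBDDs, *Discrete Appl. Math.*, Vol.122 (2002).
17) Tajima, Y., Kotani, Y. and Terada, M.: Polynomial time learnability of a sub-class of linear languages, *IPSJ Trans. Mathematical Modeling and Its Applications*, Vol.46, No.SIG 17 (TOM 13) (2005).
18) Yokomori, T.: Learning two-tape automata from queries and counterexamples, *Proc. COLT*, pp.228–235 (1993).
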